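\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amssymb, natbib}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ssection}[1]{\section[#1]{\centering #1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}

\begin{document}

\title{\bf Worst-case Limits on Bounding the Normalizing Constant of a Bayesian Beta-Binomial-Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tak and Morris decide whether the posterior of a Beta-Binomial-Logit model is proper by bounding its likelihood from both sides. We show how far such bounds can be tightened in polynomial time when the number of covariates may grow. Consider $k$ groups of $n$ trials, each with at least one success and one failure, and a covariate matrix of full rank. Put a flat hyper-prior on the regression coefficients and $dr/(t+r)^{u+1}$, with $t\ge0$ and $0<u<k$, on the Beta precision $r$. We give explicit upper and lower bounds for the normalizing constant whose ratio is $O((10\sqrt n)^k)$. For every $n\ge100$, we prove that guaranteeing a ratio $O((\sqrt n/10)^k)$ is NP-hard. For large $n$, it is also NP-hard to tell whether the posterior shrinkage factor is near zero or near one. If $n\ge3$ and the hyper-prior is truncated to $r\le R$, there is an exact threshold. The constant can be approximated to any relative error in randomized polynomial time when $R\le 2/\sum_{i=1}^{n-2}i^{-1}$, and for each larger $R$ it is NP-hard to approximate within some exponential factor. All hardness results concern worst-case data.
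\end{abstract}

\ssection{INTRODUCTION}\label{sec:intro}

The Beta-Binomial-Logit (BBL) model is a standard regression model for overdispersed counts of successes \citep{skellam, williams, kahn}. Group $j$ ($j=1,\ldots,k$) has $y_j$ successes in $n_j$ trials, a covariate vector $\bx_j$ of length $m$, and its own random effect $p_j$. Independently across groups,
\begin{align}
y_j\mid p_j &\sim \textrm{Bin}(n_j,~p_j),\\
p_j\mid r,\bb &\sim \textrm{Beta}(rp^E_j,~r(1-p^E_j)),\\
\textrm{logit}(p^E_j)&=\bx_j^\top\bb .
\end{align}
The hyper-parameters are the coefficient vector $\bb$ and the precision $r$. Much of the model's appeal is computational, since conjugacy removes the random effects and leaves a likelihood in closed form.

Common hyper-priors for this model are improper \citep{albert, daniels}, so the normalizing constant $Z$ of the posterior may be infinite. The article of \citet{tak} studies when it is finite, using lower and upper bounds for the likelihood that separate $r$ from $\bb$. When every group has both a success and a failure, and $k$ is not too small, finiteness comes down to the rank of the covariate matrix. These bounds are far apart, because their constants do not matter for propriety. The value of $Z$ does matter for comparing models, and the contributions to $Z$ from different ranges of $r$ determine how much the model shrinks. We therefore ask how close together any efficiently computable bounds can be.

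A small example shows the obstacle. Two coins are tossed three times each, and both show two Heads. Their covariates are $+1$ and $-1$, with coefficient $\beta_2$. With $r$ and the intercept held at the values in Section \ref{ex:coin}, the relative likelihood of $\beta_2$ is as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$\exp(\beta_2)$ & $10^{-3}$ & $10^{-2}$ & $10^{-1}$ & $1$ & $10$ & $10^2$ & $10^3$\\
\hline
Likelihood & 0.20 & 3.38 & 2.41 & 1 & 2.41 & 3.38 & 0.20
\end{tabular}
\end{center}
Although the coins have identical data, the model prefers to fit one and give up on the other. With many groups and covariates, choosing which groups to give up can encode a hard combinatorial problem.

Table \ref{tab:main} collects our results. They concern data sets in which every group has a success and a failure and the posterior is known to be proper. For groups of $n$ trials, a flat hyper-prior on $\bb$, and any hyper-prior $dr/(t+r)^{u+1}$ of \citet{tak}, we bring the two bounds within a factor $10\sqrt n$ per group. Our main result is that no polynomial-time method can guarantee a factor $\sqrt n/10$ per group, for any $n\ge100$, unless $\mathsf{P}=\mathsf{NP}$. The order $\sqrt n$ is thus optimal. The same construction shows that the posterior shrinkage factor cannot be located even roughly when $n$ is large. It also gives the exact point at which the range of $r$ must be cut off to make $Z$ tractable. These are worst-case statements in which $k$ and $m$ grow.

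Section \ref{sec2} sets up the likelihood and the hyper-priors. Section \ref{sec3} states the results and relates them to earlier work, and Section \ref{sec4} gives two illustrations. The proofs are in the appendices.

\ssection{INFERENTIAL MODEL}\label{sec2}

For a group with $y$ successes in $n$ trials and linear predictor $\eta$, write
\[
z=n-y,\qquad \nu=\frac{yz}{n},\qquad p=\frac{e^\eta}{1+e^\eta},\qquad q=1-p .
\]
Integrating out the random effect gives the Beta-Binomial probability
\begin{equation}\label{pmf}
P_{n,y}(r,\eta)=\binom ny\frac{\prod_{i=0}^{y-1}(rp+i)\prod_{i=0}^{z-1}(rq+i)}{\prod_{i=0}^{n-1}(r+i)} .
\end{equation}
When $n$ is understood, we write $P_y$ for this probability and $\ell_y=\log P_y\le0$. As $r\to\infty$ it tends to the Binomial probability, which we take as its value at $r=\infty$. The likelihood is $L(r,\bb)=\prod_{j=1}^kP_{n_j,y_j}(r,\bx_j^\top\bb)$, and $\bX$ denotes the $k\times m$ matrix with rows $\bx_j^\top$.

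The joint hyper-prior density is $f(r)g(\bb)$, where
\begin{equation}\label{hyper}
f(r)=\frac{I_{\{r\le R\}}}{(t+r)^{u+1}},\qquad t\ge0,\quad u>0,\quad 0<R\le\infty .
\end{equation}
The constants $t$, $u$ and $R$ are fixed, and rational when finite. The choice $R=\infty$ gives the class of \citet{tak}, which contains $dr/(1+r)^2$, $dr/r^2$ and $dr/r^{1.5}$. For $\bb$ we allow the flat density $g=1$, or a proper density $g(\bb)=\prod_ig_1(\beta_i)$ with $g_1$ fixed, positive and continuous. Our hardness results hold for both kinds of $g$. Our algorithms are stated for the flat one.

For an interval $A\subseteq(0,R]$, let
\begin{equation}\label{Z}
Z(A)=\int_A\int_{\mathbf R^m}L(r,\bb)f(r)g(\bb)\,d\bb\,dr,\qquad Z=Z((0,R]).
\end{equation}
The posterior is proper when $Z<\infty$, and then $\Pr(r\in A\mid\by)=Z(A)/Z$. If all groups have $n$ trials, they share the shrinkage factor $B=r/(r+n)$, and
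\[
E(p_j\mid r,\bb,\by)=(1-B)\,y_j/n+Bp_j^E .
\]

\ssection{NORMALIZING CONSTANT}\label{sec3}

Following \citet{tak}, we call group $j$ interior if $1\le y_j\le n_j-1$. An interior group has $\nu_j=y_j(n_j-y_j)/n_j\ge1/2$.

\begin{defn}\label{def}
A data set is $n$-regular if all groups are interior, all $n_j\le n$, the matrix $\bX$ is rational with rank $m$, and $k>u$. A bracket of width $W$ is an algorithm that, on every $n$-regular data set, returns numbers $Z_-$ and $Z_+$ with
\[
Z_-\le Z\le Z_+\qquad\textrm{and}\qquad Z_+\le CW^kZ_-,
\]
where $C$ does not depend on the data.
\end{defn}

The integer $n$ and the hyper-prior are fixed. The data, including $k$ and $m$, form the input. We call a task NP-hard if solving it would decide the satisfiability of 3-CNF formulas with polynomial extra work. Such a task has no polynomial-time algorithm unless $\mathsf P=\mathsf{NP}$, and no randomized one unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

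\subsection{Attainable and unattainable bounds}

Let $H_i=1+1/2+\cdots+1/i$, with $H_0=0$, and define
\[
r_n=2/H_{n-2}\quad(n\ge3),\qquad r_2=\infty .
\]
Table \ref{tab:main} lists what can and cannot be computed. We first derive the attainable bounds, then construct the hard data sets, and finally locate the threshold $r_n$.

\begin{table}[h]
\centering
\caption{Accuracy on $n$-regular data with a flat hyper-prior on $\bb$. The last column also holds for the proper densities $g$ of Section \ref{sec2}. In the last row, all $n_j=n$, and the required size of $n$ depends on $\gamma$.}
\label{tab:main}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Target & Setting & Polynomial time & NP-hard\\
\hline
$Z$ & $R=\infty$, $n\ge100$ & width $10\sqrt n$ & width $\sqrt n/10$\\
\hline
$Z$ & $R>r_n$, $n\ge3$ & width $10\sqrt n$ if $R\ge1/2$ & some width $W>1$\\
\hline
$Z$ & $R\le r_n$, $n\ge2$ & factor $1+\epsilon$ (randomized) & \\
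\hline
$E(B\mid\by)$ & $R=\infty$, $n$ large & error $1/2$ (trivial) & error $\gamma<1/2$\\
\hline
\end{tabular}
\end{table}

\begin{lem}\label{lem:bounds}
For an interior group, the following hold for $0<r<\infty$ and all $\eta$.
\begin{enumerate}
\item[\emph{(i)}] $P_y\le\min(1,2r)/\sqrt{2\pi\nu}$ and $\int_{\mathbf R}P_y\,d\eta\le\min(1,2r)/\nu$.
\item[\emph{(ii)}] If $r\le1/2$, then $P_y\ge rpq/\sqrt{en\nu}$.
\item[\emph{(iii)}] The function $\ell_y$ is $n$-Lipschitz in $\eta$ and in $\log r$, and
\begin{equation}\label{tails}
\frac{r}{4\nu(1+r)^{n-1}}\,e^{-|\eta|}\le P_y(r,\eta)\le2n\min(1,r)\,e^{-|\eta|}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Deferred to Appendix A.
\end{proof}

Apart from its constants, \eqref{tails} is the interior case of Lemma 3.1 in \citet{tak}. Parts (i) and (ii) add control of the dependence on $n$ and $y$. With them, the rank condition for propriety becomes an estimate of $Z$ by a determinant.

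\begin{thm}\label{thm:bracket}
Suppose that all groups are interior, $\bX$ has rank $m$, and $g=1$. Let
\[
D=\frac{(4\pi)^{m/2}}{\sqrt{\det(\bX^\top\bX)}}\prod_{j=1}^k\frac1{\sqrt{\pi\nu_j}} .
\]
Then
\begin{equation}\label{bracket}
\frac{c_1D}{\prod_{j=1}^k(10\sqrt{n_j})}\le Z\le c_2D,
\end{equation}
where $c_1=\int_{0.4}^{0.5}f(r)\,dr$ and $c_2=\int_0^\infty\min(1,2r)^kf(r)\,dr$. In particular, if $R\ge1/2$, there is a deterministic polynomial-time bracket of width $10\sqrt n$.
\end{thm}
\begin{proof}
Deferred to Appendix B.
\end{proof}

The bounds in \eqref{bracket} take no account of how well the covariates predict the responses. One would expect to do much better by fitting the model. To show that this fails in the worst case, we use a feature of \eqref{tails}: the tails of $\ell_y$ have slope $\pm1$, however many trials the group has.

Take $Q$ identical groups. Add $\lambda$ to the linear predictors of $Q-1$ of them, and subtract $(Q-1)\lambda$ from that of the last. The average predictor is unchanged, and for large $Q$ the last group loses about $Q\lambda$ in log-likelihood. In effect, the groups have been shifted by $\lambda$ at a price of $\lambda$ each. We will arrange the covariates so that this shift is available exactly when a given formula is satisfiable.

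A \emph{template} is a fixed list of $T$ interior groups with $n$ trials each. Its group $\tau$ has $y_\tau$ successes, a direction $\sigma_\tau\in\{-1,0,1\}$, and a covariate vector $\tilde\bx_\tau\in\mathbf Z^d$ whose first entry is one. These vectors must span $\mathbf R^d$. For $\bt\in\mathbf R^d$ and $\lambda\ge0$, define
\begin{equation}\label{Phi}
\Phi(r,\bt,\lambda)=\frac1T\sum_{\tau=1}^T\Big[\ell_{y_\tau}(r,~\tilde\bx_\tau^\top\bt+\sigma_\tau\lambda)-|\sigma_\tau|\lambda\Big].
\end{equation}
This is the average log-likelihood of the template after a shift has been made and paid for.

\begin{lem}\label{lem:red}
Fix a template, a finite $r^*\in(0,R]$, a vector $\bt^*\in\mathbf R^d$, a number $\lambda^*\ge0$, and a tolerance $\kappa\in(0,1)$. There is a polynomial-time map from 3-CNF formulas to $n$-regular data sets such that, for every interval $A\subseteq(0,R]$:
\begin{enumerate}
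\item[\emph{(a)}] If the formula is satisfiable, then $k^{-1}\log Z\ge\Phi(r^*,\bt^*,\lambda^*)-\kappa$.
\item[\emph{(b)}] If it is not, then $k^{-1}\log Z(A)\le(1-\kappa)\sup_{r\in A,\,\bt}\Phi(r,\bt,0)+\kappa$.
\item[\emph{(c)}] In both cases, $k^{-1}\log Z(A)\le(1-\kappa)\sup_{r\in A,\,\tau,\,\eta}\ell_{y_\tau}(r,\eta)+\kappa$.
\item[\emph{(d)}] In both cases, if $R\ge2$, then $k^{-1}\log Z\ge-\log(n+1)-\kappa$.
\end{enumerate}
In these data sets all $n_j=n$, there is an intercept, and the covariates are integers bounded independently of the formula. The ratio $k/m$ can be made to exceed any prescribed constant.
\end{lem}
\begin{proof}
Deferred to Appendix C.
\end{proof}

Suppose that a template satisfies
\begin{equation}\label{gap}
\Phi(r^*,\bt^*,\lambda^*)-\sup_{0<r\le R,\,\bt}\Phi(r,\bt,0)>\log W .
\end{equation}
For small $\kappa$, parts (a) and (b) give positive rational constants $\alpha_1>W\alpha_0$ such that $Z\ge\alpha_1^k$ for satisfiable formulas and $Z\le\alpha_0^k$ for the others. Once $k$ is large, a bracket of width $W$ has $Z_+\ge\alpha_1^k$ exactly in the first case. Hence \eqref{gap} makes width $W$ NP-hard.

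Our first template has two groups, with success proportions near $1/3$ and $2/3$, and only an intercept. Without a shift, it must explain their difference by overdispersion, and the likelihood per group is at most of order $1/n$. With a shift, the likelihood per group reaches the Binomial order $1/\sqrt n$.

\begin{thm}\label{thm:main}
Let $R=\infty$ and $n\ge100$. For every $t$, $u$ and $g$ allowed in Section \ref{sec2}, computing a bracket of width $\sqrt n/10$ is NP-hard.
\end{thm}
\begin{proof}
Deferred to Appendix D.
\end{proof}

Thus, for $R=\infty$ and flat $g$, the best width attainable in polynomial time lies between $\sqrt n/10$ and $10\sqrt n$ unless $\mathsf P=\mathsf{NP}$. The lower bound applies to every method, whether or not it uses bounds that factor.

Many inferences do not require $Z$ itself. However, the two cases of Lemma \ref{lem:red} can also lead to opposite conclusions about overdispersion.

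\begin{thm}\label{thm:shrink}
Let $R=\infty$ and $0<\epsilon<1/2$. For every sufficiently large $n$ there is $c>0$ such that it is NP-hard to distinguish, among $n$-regular data sets with all $n_j=n$, between the cases
\[
\Pr(B\ge1-\epsilon\mid\by)\ge1-e^{-ck}\qquad\textrm{and}\qquad\Pr(B\le\epsilon\mid\by)\ge1-e^{-ck}.
\]
This remains true if $k$ must exceed any given constant.
\end{thm}
\begin{proof}
Deferred to Appendix E.
\end{proof}

\begin{corollary}\label{cor}
Let $R=\infty$ and $0<\gamma<1/2$, and let $n$ be sufficiently large. On $n$-regular data with all $n_j=n$, computing $E(B\mid\by)$ with additive error $\gamma$ is NP-hard. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm samples from the posterior of $r$ within total variation distance $\gamma$ on all such data.
\end{corollary}
\begin{proof}
Deferred to Appendix F.
\end{proof}

It remains to see when the difficulty disappears. A small shift is worth its price if the slope of $\ell_y$ exceeds one in absolute value. By \eqref{tails}, this cannot happen at a finite $r$ for which $\ell_y$ is concave.

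\begin{lem}\label{lem:concave}
If $r\le r_n$, then $\ell_y(r,\cdot)$ is concave for every interior group with at most $n$ trials. If $n\ge3$ and $r_n<r\le\infty$, then a group with $n-1$ successes in $n$ trials has $\partial\ell_{n-1}/\partial\eta>1$ for all sufficiently negative $\eta$.
\end{lem}
\begin{proof}
Deferred to Appendix G.
\end{proof}

The point at which concavity is lost is also the point at which computation becomes hard.

\begin{thm}\label{thm:threshold}
Fix $n\ge2$.
\begin{enumerate}
\item[\emph{(i)}] If $R\le r_n$ and $g=1$, a randomized algorithm estimates $Z$ within a factor $1+\epsilon$ on every $n$-regular data set, with probability at least $3/4$. Its running time is polynomial in the input size and $1/\epsilon$.
\item[\emph{(ii)}] If $R>r_n$, there is $W>1$ for which computing a bracket of width $W$ is NP-hard.
\end{enumerate}
\end{thm}
\begin{proof}
Deferred to Appendix H.
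\end{proof}

For the untruncated hyper-priors and flat $g$, regular data with two trials per group are therefore tractable, and those with three are already hard.

\subsection{Related bounds in previous studies}

The closest work is \citet{tak}. The idea of bounding each group separately, and of integrating over $\bb$ through $m$ linearly independent rows, comes from there. With the constants displayed in their Appendix A, their two bounds differ by a factor of at least $n^{n-1}$ per group when all $n_j=n$. Theorem \ref{thm:bracket} replaces this by $10\sqrt n$ for the integral. It also shows that $k>u$ suffices for propriety of interior data of full rank, which is slightly less than the $k\ge u+1$ required there when $u$ is not an integer. The factor $\sqrt n$ is familiar from universal coding, where it is the cost of replacing the best Binomial fit by a Beta mixture \citep{kt}.

The paper of \citet{martin} gives a numerical example in which the log-likelihood of a Beta-Binomial regression is not concave. They use several starting values and report little difference between them in practice. Lemma \ref{lem:concave} gives the exact range of $r$ in which concavity is guaranteed for interior groups. We know of no earlier hardness result for the BBL model. The contrast with Gaussian random effects on the logit scale is notable. That model has no closed-form likelihood, yet its likelihood is log-concave in $\bb$ for every fixed variance, by the theorem of \citet{prekopa}.

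Hardness is known for other non-convex regression problems, such as regression with the Tukey loss \citep{clarkson}. Our reduction starts from the Label Cover problem \citep{almss, raz}. Encoding its constraints by linear equations goes back to \citet{abss}. Combining such equations with a linear map that treats coordinate vectors differently from spread-out vectors is the method of \citet{grsw} and \citet{brs}. Here the constraints, the control of norms and the gain must all come from ordinary BBL groups that share one unknown $r$, and the resulting gap matches Theorem \ref{thm:bracket} in order. Thresholds between efficient approximation and exponential inapproximability are known for spin systems \citep{slysun}, where they have a different cause.

\ssection{EXAMPLES}\label{sec4}

\subsection{Data of two coins tossed three times}\label{ex:coin}

Let $n_1=n_2=3$, $y_1=y_2=2$, $\bx_1=(1,1)^\top$ and $\bx_2=(1,-1)^\top$. In terms of the odds $o=e^\eta$, equation \eqref{pmf} reads
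\[
P_{3,2}(r,\eta)=\frac{3r}{(1+r)(2+r)}\cdot\frac{o\,[1+(1+r)o]}{(1+o)^3}.
\]
Hold $r=99$ and $\exp(\beta_1)=1/100$ fixed. Multiplying the probabilities at $o=\exp(\pm\beta_2)/100$, and dividing by the product at $\beta_2=0$, gives the table in Section \ref{sec:intro}. The likelihood is even in $\beta_2$, vanishes at infinity and is not maximal at zero, so it has at least two modes. With $J$ such pairs of coins, each having its own slope, there are at least $2^J$ modes.

These modes cause no computational difficulty, since the pairs can be treated one at a time. Hardness arises in Lemma \ref{lem:red} because the covariates tie the choices together. For three tosses the threshold is $r_3=2$, and the hyper-prior $dr/(1+r)^2$ puts a third of its mass above it.

\subsection{Data of five hospitals revisited}

The hospital data in \citet{tak} have
\[
(n_j)=(54,75,93,104,105),\qquad (y_j)=(3,4,1,1,1),
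\]
with an intercept and the covariate $(4.30,2.21,2.59,4.73,3.28)$. Here $\det(\bX^\top\bX)\approx23.32$, $\prod_j\nu_j\approx10.41$ and $D\approx0.046$. Under $d\bb\,dr/(1+r)^2$ we have $c_1=1/21$ and $c_2\le1$, so
\[
3\times10^{-13}\le Z\le0.047 .
\]
With only two coefficients, numerical integration would be far more precise. Theorem \ref{thm:main} says that no efficient method can keep such precision for all designs as the number of coefficients grows.

For groups of this size, the threshold is $r_{105}=2/H_{103}\approx0.38$. Truncating the hyper-prior there would keep every hospital's shrinkage factor $r/(r+n_j)$ below one percent. At these group sizes, the guarantee in Theorem \ref{thm:threshold}(i) is available only for a model that hardly shrinks at all.

\ssection{CONCLUSION}

For interior data and the hyper-priors $d\bb\,dr/(t+r)^{u+1}$, the argument that establishes posterior propriety can be sharpened to bracket the normalizing constant within $10\sqrt n$ per group. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method improves this order in the worst case. For large $n$, the difficulty extends to the shrinkage factor. Independent proper hyper-priors on the coefficients, of the kind in Section \ref{sec2}, do not remove it. For flat $g$, truncating $r$ at or below $2/H_{n-2}$ makes $Z$ tractable, and truncating at any higher point leaves it NP-hard.

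Three questions remain open. First, the constants $1/10$ and $10$ are not optimized, and we do not know whether the best width divided by $\sqrt n$ has a limit. Second, our algorithms exclude groups with $y_j=0$ or $y_j=n_j$, whose threshold may be lower. Third, our hard data sets are deliberately constructed and their covariates, though bounded, are very unequal in size. The results say nothing about data simulated from the model with a typical design.

\bigskip
\begin{appendices}

\section{PROOF OF LEMMA \ref{lem:bounds}}

We use two published inequalities. The first concerns the largest Binomial probability of $y$, namely $M=\binom ny(y/n)^y(z/n)^z$. For interior $y$,
\begin{equation}\label{M}
(8\nu)^{-1/2}\le M\le(2\pi\nu)^{-1/2}
\end{equation}
\citep[Chapter 10, Lemma 7]{ms}. The second is the neo-classical inequality of \citet{hara}. For $0<\alpha\le1$, a positive integer $J$ and $0\le v\le1$,
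\begin{equation}\label{neo}
\alpha\sum_{i=0}^J\binom{\alpha J}{\alpha i}v^{\alpha i}(1-v)^{\alpha(J-i)}\le1,
\end{equation}
where $\binom rx=\Gamma(r+1)/[\Gamma(x+1)\Gamma(r-x+1)]$.

Since $P_y$ is a mixture of Binomial probabilities, $P_y\le M\le(2\pi\nu)^{-1/2}$. Write out this mixture, use $d\eta=dp/(pq)$, and substitute $x=rp$. This gives
\[
\int_{\mathbf R}P_y\,d\eta=\int_0^1\binom nyv^{y-1}(1-v)^{z-1}\left[\int_0^r\binom rxv^x(1-v)^{r-x}dx\right]dv .
\]
Taking $\alpha=r/J$ in \eqref{neo} and letting $J\to\infty$ shows that the inner integral is at most one. The remaining integral equals $1/\nu$. This proves (i) for $r\ge1/2$.

For small $r$, rewrite \eqref{pmf} as
\begin{equation}\label{Lambda}
P_y=\frac{rpq}{\nu}\,\Lambda_y,\qquad
\Lambda_y=\frac{\prod_{i=1}^{y-1}(1+rp/i)\prod_{i=1}^{z-1}(1+rq/i)}{\prod_{i=1}^{n-1}(1+r/i)} .
\end{equation}
By symmetry, assume $y\le z$. For $i<y$ we pair the two factors in the numerator, using
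\begin{equation}\label{pair}
1+\frac ri\le\Big(1+\frac{rp}i\Big)\Big(1+\frac{rq}i\Big)\le\Big(1+\frac ri\Big)\Big(1+\frac{r^2}{4i^2}\Big).
\end{equation}
Each unpaired factor lies between $1$ and $1+r/i$. For $r\le1$ it follows that $\Lambda_y\le\exp(\pi^2/24)<2$, so
\begin{equation}\label{smallr}
P_y\le2rpq/\nu .
\end{equation}
Because $\int pq\,d\eta=1$, this gives $\int P_y\,d\eta\le2r/\nu$. Because $\nu\ge1/2$, it also gives $P_y\le r/(2\nu)\le2r/\sqrt{2\pi\nu}$. This completes (i).

For $r\le1/2$, the left inequality in \eqref{pair} yields
\[
\Lambda_y\ge\prod_{i=y}^{n-1}\Big(1+\frac ri\Big)^{-1}\ge\exp\Big[-\frac12\Big(1+\log\frac ny\Big)\Big]=\sqrt{\frac y{en}}\ge\sqrt{\frac\nu{en}},
\]
which proves (ii).

For (iii), put $S_1=\sum_{i=0}^{y-1}rp/(rp+i)\in[0,y]$ and $S_2=\sum_{i=0}^{z-1}rq/(rq+i)\in[0,z]$. Then
\[
\frac{\partial\ell_y}{\partial\eta}=qS_1-pS_2,\qquad
\frac{\partial\ell_y}{\partial\log r}=S_1+S_2-\sum_{i=0}^{n-1}\frac r{r+i},
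\]
and both lie in $[-n,n]$. The lower bound in \eqref{tails} follows from $pq\ge e^{-|\eta|}/4$ and $\Lambda_y\ge(1+r)^{-(n-1)}$. The upper bound follows from \eqref{smallr} when $r\le1$. When $r>1$, Markov's inequality for the numbers of successes and failures gives $P_y\le n\min(p,q)\le ne^{-|\eta|}$.

\section{PROOF OF THEOREM \ref{thm:bracket}}

Let $Z_r=\int L(r,\bb)\,d\bb$. By the Cauchy--Binet formula, some set $S$ of $m$ rows has $(\det\bX_S)^2\ge2^{-k}\det(\bX^\top\bX)$. Bound the groups outside $S$ by the first inequality in Lemma \ref{lem:bounds}(i). Take the linear predictors of the groups in $S$ as variables of integration, and apply the second inequality to them. Since $1/\nu_j\le\sqrt{4\pi}\,(2\pi\nu_j)^{-1/2}$,
\begin{equation}\label{Zrup}
Z_r\le\frac{\min(1,2r)^k(4\pi)^{m/2}}{|\det\bX_S|}\prod_{j=1}^k(2\pi\nu_j)^{-1/2}\le\min(1,2r)^kD .
\end{equation}

For the other direction, $pq=1/[4\cosh^2(\eta/2)]\ge\exp(-\eta^2/4)/4$. Lemma \ref{lem:bounds}(ii) and $e<\pi$ then give, for $r\le1/2$,
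\begin{equation}\label{Zrlow}
Z_r\ge\Big(\prod_{j=1}^k\frac r{4\sqrt{\pi n_j\nu_j}}\Big)\int\exp\Big(-\frac{\|\bX\bb\|_2^2}4\Big)d\bb=D\prod_{j=1}^k\frac r{4\sqrt{n_j}} .
\end{equation}
Integrating \eqref{Zrup} against $f$, and \eqref{Zrlow} against $f$ over $[0.4,0.5]$, proves \eqref{bracket}.

If $R\ge1/2$, then $c_1>0$. For $k>u$, the constant $c_2$ is at most its value at $k=\lfloor u\rfloor+1$, which is finite. Finally, $D$ can be computed within a factor two in polynomial time. This gives the bracket.

\section{PROOF OF LEMMA \ref{lem:red}}

We use the hardness of Label Cover in the following standard form \citep{almss, raz}. For every $\delta>0$ there are an integer $s$ and a polynomial-time map that sends a 3-CNF formula to a bipartite graph, with a function $\phi_e:\{1,\ldots,s\}\to\{1,\ldots,s\}$ on each edge $e=(v,v')$. A labeling of the vertices by $\{1,\ldots,s\}$ satisfies $e$ if $\phi_e$ sends the label of $v'$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges. We write $\mathcal E$ for the nonempty set of edges and discard isolated vertices.

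We choose constants in the following order. First, $Q\ge2$ is a large integer. Next, $\delta=1/(n^2Q^4)$, which determines $s$. Last, $N$ is a sufficiently large multiple of $TQ^s$, with $N\ge6sQ$ and $N\ge Q(u+1)$. None of these depends on the formula. In this appendix, the constants in $O(\cdot)$ depend only on $n$, the hyper-prior, the template and $(r^*,\bt^*,\lambda^*)$.

\medskip
\noindent\emph{The data set.} The vector $\bb$ consists of $\bt\in\mathbf R^d$ and one block $\ba_v=(a_{v1},\ldots,a_{vs})$ for each vertex $v$. For an edge $e=(v,v')$, let $\bh_e$ have entries
\[
h_{ei}=a_{vi}-\sum_{i':\,\phi_e(i')=i}a_{v'i'},\qquad i=1,\ldots,s .
\]
Define $\xi(1)=1-Q$ and $\xi(2)=\cdots=\xi(Q)=1$. Under the uniform distribution, $\xi$ has mean zero and variance $Q-1$.

Each edge $e=(v,v')$ contributes $N$ main groups and $6s$ auxiliary groups, all with $n$ trials. For every $\tau$ and every $\omega\in\{1,\ldots,Q\}^s$, there are $N/(TQ^s)$ main groups with $y_\tau$ successes and linear predictor
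\[
\tilde\bx_\tau^\top\bt+\sigma_\tau\sum_{i=1}^s\xi(\omega_i)a_{vi}.
\]
For each of the $3s$ linear forms
\[
\zeta=(N/Q)\,a_{vi},\qquad\zeta=(N/Q)\,a_{v'i},\qquad\zeta=nQN\,h_{ei}\qquad(i=1,\ldots,s),
\]
there are two auxiliary groups, each with one success, whose linear predictors are $\theta_1+\zeta$ and $\theta_1-\zeta$.

The covariates are bounded integers, and $\theta_1$ is an intercept. If all predictors vanish, the auxiliary groups force every $\ba_v=0$, and the main groups then force $\bt=0$. So $\bX$ has full rank. Also,
\begin{equation}\label{sizes}
k=(N+6s)|\mathcal E|\ge N,\qquad N|\mathcal E|\ge(1-1/Q)k,\qquad \frac mk\le\frac{d+2s}N .
\end{equation}
The data set is therefore $n$-regular, has the stated form, and is built in polynomial time.

\medskip
\noindent\emph{From the likelihood to its integral.} Let $r^\circ$ be $r^*$, or $2$ if $R\ge2$. Let $\bb^\circ$ satisfy $\|\bb^\circ\|_\infty\le\|\bt^*\|_\infty+\lambda^*$. Consider the set on which
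\[
r^\circ\exp(-1/Q)\le r\le r^\circ,\qquad\|\bb-\bb^\circ\|_\infty\le N^{-2}.
\]
There are positive constants $K,c,c'$, independent of $N$ and of the formula, such that each row of $\bX$ has $\ell_1$ norm at most $KN$ and this set has hyper-prior mass at least $c(c'N^{-2})^m$. By the Lipschitz bounds, $\log L$ on this set is at least $\log L(r^\circ,\bb^\circ)-kn(1/Q+K/N)$. In view of \eqref{sizes}, for large $N$,
\begin{equation}\label{low}
\log Z\ge\log L(r^\circ,\bb^\circ)-O(k/Q).
\end{equation}

Next, \eqref{tails} implies
\[
\iint L^{1/Q}fg\,d\bb\,dr\le(2n)^{k/Q}(2Q)^m\int_0^\infty\min(1,r)^{k/Q}f(r)\,dr .
\]
For proper $g$ this is immediate. For flat $g$, change variables through $m$ independent rows, whose determinant is a nonzero integer, and use $\int\exp(-|\eta|/Q)\,d\eta=2Q$. The last integral in the display is $O(1)$ because $k/Q\ge u+1$. Writing $L=L^{1-1/Q}L^{1/Q}$, we obtain, for large $N$,
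\begin{equation}\label{up}
\log Z(A)\le(1-1/Q)\sup_{r\in A,\,\bb}\log L(r,\bb)+O(k/Q).
\end{equation}

\medskip
\noindent\emph{Satisfiable formulas.} Take a labeling that satisfies all edges. Set $r=r^*$ and $\bt=\bt^*$. Let $a_{vi}=\lambda^*$ when $i$ is the label of $v$, and $a_{vi}=0$ otherwise. Then every $\bh_e=0$.

Among the main groups of type $\tau$ on an edge, a fraction $1-1/Q$ have predictor $\tilde\bx_\tau^\top\bt^*+\sigma_\tau\lambda^*$. The rest have predictor $\tilde\bx_\tau^\top\bt^*-(Q-1)\sigma_\tau\lambda^*$, so by \eqref{tails} each has log-likelihood at least $-Q|\sigma_\tau|\lambda^*-O(1)$. The main groups of an edge thus contribute at least $N[\Phi(r^*,\bt^*,\lambda^*)-O(1/Q)]$ to $\log L$.

At most four auxiliary groups of the edge have $\zeta\ne0$, and these have $\zeta=N\lambda^*/Q$. By \eqref{tails}, the auxiliary groups contribute at least $-4N\lambda^*/Q-O(s)$. Summing over the edges and using $\Phi\le0$ gives
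\begin{equation}\label{yes}
\log L\ge k\,\Phi(r^*,\bt^*,\lambda^*)-O(k/Q).
\end{equation}

\medskip
\noindent\emph{Unsatisfiable formulas.} Fix any $r$ and $\bb$. Label the vertices independently, giving $v$ the label $i$ with probability $|a_{vi}|/\|\ba_v\|_1$, or the label $1$ if $\ba_v=0$. Let $\rho_e$ be the probability that $e$ is satisfied. The average of $\rho_e$ over the edges is at most $\delta$. Call $e$ good if $\rho_e\le1/(n^2Q^3)$. By Markov's inequality, at least a fraction $1-1/Q$ of the edges are good.

For any edge $e=(v,v')$,
\[
\|\ba_v\|_2^2=\sum_{i'}a_{v,\phi_e(i')}\,a_{v'i'}+\sum_ia_{vi}h_{ei}
\le\rho_e\|\ba_v\|_1\|\ba_{v'}\|_1+\|\ba_v\|_2\|\bh_e\|_1 .
\]
For non-negative numbers, $x^2\le b+cx$ implies $x\le\sqrt b+c$. Hence
\begin{equation}\label{spread}
\|\ba_v\|_2\le\sqrt{\rho_e}\,\big(\|\ba_v\|_1+\|\ba_{v'}\|_1\big)+\|\bh_e\|_1 .
\end{equation}
By the Cauchy--Schwarz inequality, the average of $|\sum_i\xi(\omega_i)a_{vi}|$ over $\omega$ is at most $\sqrt Q\,\|\ba_v\|_2$. Since $\ell_y$ is $n$-Lipschitz, the main groups of $e$ contribute at most $N\Phi(r,\bt,0)+nN\sqrt Q\,\|\ba_v\|_2$. For a good edge, \eqref{spread} bounds this by
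\begin{equation}\label{mainb}
N\Phi(r,\bt,0)+\frac NQ\big(\|\ba_v\|_1+\|\ba_{v'}\|_1\big)+nN\sqrt Q\,\|\bh_e\|_1 .
\end{equation}
By \eqref{tails} and $|\theta_1+\zeta|+|\theta_1-\zeta|\ge2|\zeta|$, the auxiliary groups contribute at most
\begin{equation}\label{auxb}
6s\log(2n)-\frac{2N}Q\big(\|\ba_v\|_1+\|\ba_{v'}\|_1\big)-2nQN\|\bh_e\|_1 .
\end{equation}
Adding \eqref{mainb} and \eqref{auxb}, a good edge contributes at most $N\Phi(r,\bt,0)+6s\log(2n)$. Every other edge contributes at most zero, because its groups have probabilities at most one. By \eqref{sizes} and $\Phi\le0$,
\begin{equation}\label{no}
\log L(r,\bb)\le(1-1/Q)^2k\,\Phi(r,\bt,0)+O(k/Q)
\end{equation}
for all $r$ and $\bb$.

\medskip
\noindent\emph{Conclusion.} Choose $Q$ so large that $(1-1/Q)^3\ge1-\kappa$ and the error terms above sum to at most $\kappa k$. Then (a) follows from \eqref{low} and \eqref{yes}, and (b) follows from \eqref{up} and \eqref{no}. For (c), bound the log-likelihood of each auxiliary group by zero and that of each main group by the stated supremum, and use \eqref{sizes} and \eqref{up}. For (d), apply \eqref{low} at $r^\circ=2$ and $\bb^\circ=0$. There the random effects are uniform, so each group has probability $1/(n+1)$.

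\section{PROOF OF THEOREM \ref{thm:main}}

For an interior $y>n/2$, consider the template with $d=1$ and $T=2$ in which one group has $y$ successes and direction $+1$, and the other has $z=n-y$ successes and direction $-1$. Put $\Delta=(y-z)/n$, so that $\nu=n(1-\Delta^2)/4$.

Take $\theta^*=0$ and $\lambda^*=\log(y/z)$. After the shift, each expected random effect equals the observed proportion. By \eqref{M},
\begin{equation}\label{withshift}
\lim_{r^*\to\infty}\exp\Phi(r^*,0,\lambda^*)=\frac{Mz}y\ge\frac1{\sqrt{2n}}\cdot\frac{1-\Delta}{1+\Delta}.
\end{equation}

Without the shift, both groups have the same distribution. Fix $r$ and $\theta$, and let $w_i=i(n-i)P_i(r,\theta)/n$ for $1\le i\le n-1$. By \eqref{Lambda}, the ratio
\[
\frac{w_{i+1}}{w_i}=\frac{1+rp/i}{1+rq/(n-i-1)}
\]
decreases in $i$, so the sequence $w_i$ is log-concave. For $0\le i\le y-z$, this gives
\[
\sqrt{w_zw_y}\le\sqrt{w_{z+i}w_{y-i}}\le(w_{z+i}+w_{y-i})/2 .
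\]
Sum over $i$ and use $\sum_iw_i\le n/4$. The result is $(y-z+1)\,\nu\sqrt{P_yP_z}\le n/4$, and therefore
\begin{equation}\label{noshift}
\exp\Phi(r,\theta,0)=\sqrt{P_yP_z}\le\frac1{n\Delta(1-\Delta^2)} .
\end{equation}

The ratio of the bound in \eqref{withshift} to the bound in \eqref{noshift} is $\sqrt{n/2}\,\Delta(1-\Delta)^2$. Choose $y=\lceil2n/3\rceil$. For $n\ge100$ we have $1/3\le\Delta\le0.35$, and $\Delta(1-\Delta)^2$ decreases on this interval. The ratio is thus at least
\[
0.35\times0.65^2\times\sqrt{n/2}>0.104\sqrt n .
\]
For a large finite $r^*$, condition \eqref{gap} holds with $W=\sqrt n/10$.

\section{PROOF OF THEOREM \ref{thm:shrink}}

Use the template, $\theta^*$ and $\lambda^*$ of Appendix D, now with $y=\lceil n/2+n^{3/4}\rceil$. In this appendix, $o(1)$ refers to $n\to\infty$. Since $\lambda^*=o(1)$, equation \eqref{withshift} lets us choose a finite $r^*$ for each $n$ with
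\begin{equation}\label{E1}
\Phi(r^*,0,\lambda^*)=\log M+o(1).
\end{equation}

We first bound the probability of one group in terms of $B$. In Stirling's formula
\[
\log\Gamma(x)=(x-\tfrac12)\log x-x+\tfrac12\log(2\pi)+\mu(x),
\]
the remainder $\mu$ is decreasing, with $0<\mu(x)<1/(12x)$. Put $\hat p=(y+rp)/(n+r)$ and $\hat q=1-\hat p$. Then
\begin{align*}
\frac{\Gamma(rp)\Gamma(rq)}{\Gamma(r)}&\ge\sqrt{\frac{2\pi}{rpq}}\;p^{rp}q^{rq},\\
\frac{\Gamma(y+rp)\Gamma(z+rq)}{\Gamma(n+r)}&\le e^{1/(12\nu)}\sqrt{\frac{2\pi}{(n+r)\hat p\hat q}}\;\hat p^{\,y+rp}\hat q^{\,z+rq}.
\end{align*}
Divide the second line by the first. Using $\hat p^{\,p}\hat q^{\,q}\le p^pq^q$ and $pq\le1/4$, we obtain
\[
P_y\le\tfrac12\,e^{1/(12\nu)}\sqrt B\,\binom ny\hat p^{\,y-1/2}\hat q^{\,z-1/2}.
\]
The expression $\binom ny\hat p^{\,y-1/2}\hat q^{\,z-1/2}$ is largest at $\hat p=p_0=(y-\frac12)/(n-1)$, where it is at most $M/\sqrt{p_0(1-p_0)}$. Since $p_0\to1/2$ and $\nu\to\infty$,
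\begin{equation}\label{E2}
\ell_y(r,\eta)\le\log M+\tfrac12\log B+o(1)
\end{equation}
uniformly in $r$ and $\eta$. By symmetry, the same holds for $\ell_z$.

Next we bound the unshifted template. Let $Y_i$ be the number of successes in the first $i$ trials of a Beta-Binomial group. The sequence $(rp+Y_i)/(r+i)$ is a martingale, and given the past, its $i$th term lies in an interval of length $1/(r+i)$. Its total change is $(Y_n-np)/(r+n)$, and $\sum_{i=1}^n(r+i)^{-2}\le n/[r(r+n)]$. The Azuma--Hoeffding inequality gives, for $x>0$ and either sign,
\[
\Pr\big(\pm(Y_n-np)\ge x\big)\le\exp(-2Bx^2/n).
\]
At least one of $y$ and $z$ is at distance $n^{3/4}$ or more from $np$. Hence, for all $r$ and $\theta$,
\begin{equation}\label{E3}
\Phi(r,\theta,0)\le-B\sqrt n .
\end{equation}

Let $A_1=\{r:B<1-\epsilon\}$ and $A_0=\{r:B>\epsilon\}$. By \eqref{E1}--\eqref{E3}, every sufficiently large $n$ satisfies
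\[
\sup_{r\in A_1,\,\tau,\,\eta}\ell_{y_\tau}(r,\eta)<\Phi(r^*,0,\lambda^*),\qquad
\sup_{r\in A_0,\,\theta}\Phi(r,\theta,0)<-\log(n+1).
\]
Fix such an $n$, and apply Lemma \ref{lem:red} with a sufficiently small $\kappa$. For some $c>0$, parts (a) and (c) give $Z(A_1)/Z\le e^{-ck}$ when the formula is satisfiable. Parts (b) and (d) give $Z(A_0)/Z\le e^{-ck}$ when it is not. The lemma also allows $k$ to exceed any given constant.

\section{PROOF OF COROLLARY \ref{cor}}

Apply Theorem \ref{thm:shrink} with $2\epsilon<1/2-\gamma$, and take $k$ large enough that $e^{-ck}\le\epsilon$. In its two cases, $E(B\mid\by)$ is at least $1-2\epsilon$ or at most $2\epsilon$. An estimate with error $\gamma$ therefore falls on the correct side of $1/2$. A draw of $r$ from a distribution within total variation distance $\gamma$ of the posterior puts $B$ on the correct side with probability at least $1-\epsilon-\gamma>1/2$. A majority vote over independent draws then decides satisfiability with bounded error.

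\section{PROOF OF LEMMA \ref{lem:concave}}

For finite $r$, differentiate the logarithm of \eqref{Lambda}, using $dp/d\eta=pq$:
\begin{align}
\frac{\partial\ell_y}{\partial\eta}&=q-p+\sum_{i=1}^{y-1}\frac{rpq}{i+rp}-\sum_{i=1}^{z-1}\frac{rpq}{i+rq},\label{d1}\\
\frac1{pq}\frac{\partial^2\ell_y}{\partial\eta^2}&=-2+\sum_{i=1}^{y-1}\Big[\frac{1+r/i}{(1+rp/i)^2}-1\Big]+\sum_{i=1}^{z-1}\Big[\frac{1+r/i}{(1+rq/i)^2}-1\Big].\label{d2}
\end{align}
The right side of \eqref{d2} is convex in $p\in[0,1]$, so it is largest at an endpoint. It is at most $-2+rH_{y-1}$ at $p=0$, and at most $-2+rH_{z-1}$ at $p=1$. An interior group with at most $n$ trials has $y,z\le n-1$. Both values are therefore non-positive when $r\le r_n$. At $r=\infty$, the Binomial log-likelihood is concave.

For $y=n-1$ and $z=1$, the slope in \eqref{d1} is $1+(rH_{n-2}-2)p+O(p^2)$ as $p\to0$. This exceeds one for small $p$ when $r_n<r<\infty$. At $r=\infty$ the slope is $n-1-np$, which also exceeds one for small $p$ because $n\ge3$.

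\section{PROOF OF THEOREM \ref{thm:threshold}}

\noindent\emph{Part (i).} We use the following result of \citet{ak}. Suppose that a positive function on $[-K,K]^m$ has a concave, $K$-Lipschitz logarithm that can be evaluated efficiently to any accuracy. Then a randomized algorithm estimates its integral within a factor $1+\epsilon$, with probability at least $1-\delta$, in time polynomial in $m$, $K$, $1/\epsilon$ and $\log(1/\delta)$.

By \eqref{Zrlow}, $Z\ge e^{-O(k)}D$. By \eqref{Zrup}, $f(r)\le r^{-u-1}$ and $k\ge\lfloor u\rfloor+1$, the range $|\log r|>K_1$ contributes $O(2^ke^{-cK_1}D)$ to $Z$, for a constant $c>0$. Thus we lose only a fraction $\epsilon$ by restricting to $|\log r|\le K_1$, with $K_1=O(k+\log(1/\epsilon))$. For $r\le R$, the function $\log[rf(r)Z_r]$ is $(nk+u+2)$-Lipschitz in $\log r$. A Riemann sum in $\log r$ with $O(kK_1/\epsilon)$ points therefore has relative error $O(\epsilon)$. It remains to estimate $Z_r$ at each of these points.

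Gram--Schmidt orthogonalization, followed by scaling with powers of two, gives in polynomial time a rational matrix $\bU$ such that $\bX\bU$ has orthogonal columns with lengths in $[1,2]$. Substitute $\bb=\bU\bg$. Then
\[
\|\bg\|_2\le\|\bX\bU\bg\|_1\le2\sqrt k\,\|\bg\|_2 .
\]
By Lemma \ref{lem:concave}, $\log L(r,\bU\bg)$ is concave in $\bg$. By Lemma \ref{lem:bounds}(iii), it is $2n\sqrt k$-Lipschitz, is at least $-O(kK_1)$ at $\bg=0$, and is at most $k\log(2n)-\|\bg\|_2$ everywhere. So all but a fraction $\epsilon$ of the integral lies in a cube whose side is polynomial in $k$ and $\log(1/\epsilon)$. Apply the cited algorithm on this cube at each grid point, with failure probabilities summing to at most $1/4$, and multiply by $|\det\bU|$. Dividing $\epsilon$ by a suitable constant completes the proof.

\medskip
\noindent\emph{Part (ii).} Here $n\ge3$. When $R=\infty$, we include the point $r=\infty$ in $(0,R]$. The function $\ell_{n-1}$ is continuous on $(0,R]\times\mathbf R$, and its upper level sets are compact by \eqref{tails}. It therefore attains a maximum $\ell_{\max}$.

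We claim that every maximizer has $r=R$. Otherwise, the partial derivatives with respect to $a=rp$ and $b=rq$ both vanish. With $\psi$ the digamma function, this means
\begin{equation}\label{stat}
\psi(a+n-1)-\psi(a)=\psi(b+1)-\psi(b)=\psi(r+n)-\psi(r).
\end{equation}
The function
\[
x\psi'(x)=\int_0^\infty e^{-w}\frac{w/x}{1-e^{-w/x}}\,dw
\]
is strictly decreasing in $x$. Hence, for $c>1$, so is $\psi(cx)-\psi(x)=\int_1^c xw\,\psi'(xw)\,dw/w$. Take $c=1+n/r$. Because $(a+n-1)+(b+1)=c(a+b)$, either $a+n-1\ge ca$ or $b+1\ge cb$. Both $a$ and $b$ are less than $r$, and $\psi$ is increasing. So one of the first two differences in \eqref{stat} exceeds $\psi(cr)-\psi(r)$, which is the third. This contradiction proves the claim.

At $r=R$, the function $\ell_{n-1}$ is strictly concave in $p$, being a constant plus a sum of logarithms of non-constant affine functions. Its slope is positive at $p=1/2$, by \eqref{d1} or its Binomial limit. The maximizer is therefore a unique point $(R,\hat\eta)$, and $\hat\eta>0$.

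Since $\ell_1(r,\eta)=\ell_{n-1}(r,-\eta)$, the function
\[
G(r,\bt)=\ell_{n-1}(r,\theta_1+\theta_2)+\ell_1(r,\theta_1-\theta_2)-2\ell_{\max}
\]
is non-positive and vanishes only at $r=R$, $\bt=\bt^*=(0,\hat\eta)^\top$. Its upper level sets are compact as well. By Lemma \ref{lem:concave}, there is a positive integer $J$ such that the slope of $\ell_{n-1}(R,\cdot)$ exceeds one at $\eta_0=-J\hat\eta$. We can then choose $\lambda^*>0$ with
\[
\delta_0=\ell_{n-1}(R,\eta_0+\lambda^*)-\lambda^*-\ell_{n-1}(R,\eta_0)>0 .
\]

Take the following template, with $d=2$ and $T=2K+1$.
\begin{center}
\begin{tabular}{cccc}
\hline
Copies & Successes & Covariates & Direction\\
\hline
$K$ & $n-1$ & $(1,1)$ & $0$\\
$K$ & $1$ & $(1,-1)$ & $0$\\
$1$ & $n-1$ & $(1,-J)$ & $+1$\\
\hline
\end{tabular}
\end{center}
For this template,
\begin{align}
T\Phi(R,\bt^*,\lambda^*)-2K\ell_{\max}&=\ell_{n-1}(R,\eta_0)+\delta_0,\label{H1}\\
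T\Phi(r,\bt,0)-2K\ell_{\max}&=KG(r,\bt)+\ell_{n-1}(r,\theta_1-J\theta_2).\label{H2}
\end{align}
On some neighborhood of $(R,\bt^*)$ that does not depend on $K$, the last term of \eqref{H2} is at most $\ell_{n-1}(R,\eta_0)+\delta_0/2$. Outside this neighborhood, $G$ is bounded above by a negative constant, and the last term is at most zero. For large $K$, the right side of \eqref{H2} is therefore at most $\ell_{n-1}(R,\eta_0)+\delta_0/2$ everywhere. Comparison with \eqref{H1} gives
\[
\Phi(R,\bt^*,\lambda^*)-\sup_{0<r\le R,\,\bt}\Phi(r,\bt,0)\ge\frac{\delta_0}{2T}.
\]
Take $r^*=R$ if $R$ is finite, and a sufficiently large finite $r^*$ otherwise. Then \eqref{gap} holds with $W=\exp[\delta_0/(4T)]>1$.

\end{appendices}

\end{document}
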